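# A short proof of a corrected local convergence theorem for variants of Chebyshev–Halley methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George stated a local convergence theorem for a two-step variant of the Chebyshev–Halley methods. It concerns twice Fréchet differentiable operators between Banach spaces whose first derivative is invertible at a solution and satisfies center-Lipschitz, Lipschitz and boundedness conditions. One of their error functions lacks a factor, and a quadratic example shows that the statement is false as printed. We give a short proof of the theorem with the factor restored, under the same hypotheses and with smaller error bounds. The proof also gives the printed conclusions when the printed radius $r$ is replaced by $\min\{r,1/2\}$. It rests on one integral identity and inverts no derivative at the intermediate iterates.

2020 *Mathematics Subject Classification*: 65J15, 65H10, 47J25.

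*Key words and phrases*: Chebyshev–Halley method, local convergence, Banach space, center-Lipschitz condition.

## 1. Introduction

Let $X,Y$ be Banach spaces over $S=\mathbb R$ or $\mathbb C$, let $D\subseteq X$ be open and convex, and let $F:D\to Y$ be twice Fréchet differentiable. We ask how close to a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

an iteration must start in order to converge to $x^*$.

The third order Chebyshev–Halley family of Gutiérrez and Hernández [6] generally needs one more operator inversion per step than Newton's method. Wang and Kou [10] replaced that inverse by a polynomial and added a second substep. With parameters $\alpha,\delta,\theta\in S$, as in [2], the resulting method is

$$
\begin{aligned}
z_n&=x_n-(I+A_n)\Gamma_nF(x_n),\\
x_{n+1}&=z_n-(I+B_n)\Gamma_nF(z_n),
\end{aligned}\tag{1.2}
$$

where $\Gamma_n=F'(x_n)^{-1}$ and

$$
\begin{aligned}
K_n(y)&=\Gamma_nF''(x_n)\Gamma_nF(y)\in L(X,X),\\
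A_n&=\tfrac12\big(\alpha K_n(x_n)+\delta K_n(x_n)^2+\delta^2K_n(x_n)^3\big),\\
B_n&=K_n(x_n)+\theta K_n(z_n).
\end{aligned}
$$

The analysis in [10] is semilocal and uses a modulus of continuity of $F''$. The main theorem of Argyros and George [2, Theorem 2.1] is local and assumes no continuity of $F''$. It gives a convergence radius $r$, error bounds for both substeps, and a uniqueness ball. This theorem is our subject, and we know of no proof of it other than the one offered in [2]. We do not treat the semilocal result of [2], which adapts [10].

The theorem cannot be proved exactly as printed. A factor is lost in estimate (2.18) of [2], and in Example 3.1 below all the hypotheses hold but the iterates converge to a different zero. We prove two versions:

- the full theorem with the lost factor restored, with no added hypothesis and without the restriction on $\alpha$ imposed in [2];
- the printed theorem with $\min\{r,1/2\}$ in place of $r$. For the constants in both numerical examples of [2], this is the printed theorem itself.

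The simplification is as follows. In [2] the second substep is compared with a Newton step from $z_n$. This requires inverting $F'(z_n)$, bounding the error of that Newton step, and estimating $F'(z_n)^{-1}-F'(x_n)^{-1}$. Uniqueness is then obtained by inverting an averaged derivative. We need none of these four steps. A single identity turns the three hypotheses on $F'$ into three inequalities for $F$, and the first of these gives both uniqueness and the main estimate for the second substep.

The tools are known. Normalizing the derivative by affine invariance [3] is used for the same purpose in [5], and our bound for the Newton step is the one in [1]. The center-Lipschitz estimate for a substep with frozen derivative appears for the two-step Newton method [7] in Saxena and Jaiswal [8, proof of Theorem 5.2]. That is the closest earlier argument we know. The uniqueness ball goes back to Wang [9]; see also [4]. Our contribution is to apply these tools to (1.2), and to correct the statement. The proofs use no result from the papers cited.

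Section 2 contains the proofs, and Section 3 the counterexample and a numerical comparison.

## 2. Local convergence

Fix $L_0>0$, $L>0$, $M\ge1$ and $\alpha,\delta,\theta\in S$. We use the following functions of $t\in[0,1/L_0)$, usually omitting the argument:

$$
b=\frac1{1-L_0t},\qquad \nu=\tfrac12Lbt,\qquad k=MLb^2t,\qquad
a=\tfrac12\big(|\alpha|k+|\delta|k^2+|\delta|^2k^3\big), \tag{2.1}
$$

$$
\begin{aligned}
\varphi_1&=\nu+a\min\{Mb,\,1+\nu\},\\
\varphi_2&=L_0bt\big(1+\tfrac12\varphi_1\big)\varphi_1+Mbk\big(1+|\theta|\varphi_1\big)\varphi_1 .
\end{aligned}\tag{2.2}
$$

Both $\varphi_1$ and $\varphi_2$ are continuous and increase strictly from $0$ to $+\infty$. Let $R\in(0,1/L_0)$ be the point where $\max\{\varphi_1,\varphi_2\}=1$. Then

$$0\le\varphi_i(t)<1\quad\text{for } 0\le t<R,\ i=1,2. \tag{2.3}$$

We write $U(x,\rho)$ for the open ball with center $x$ and radius $\rho$. Recall the Banach lemma: if $P\in L(X,X)$ and $\|P-I\|\le q<1$, then $P$ is invertible and $\|P^{-1}\|\le1/(1-q)$.

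**THEOREM 2.1.** *Let $F:D\to Y$ be twice Fréchet differentiable on the open convex set $D$. Let $x^*\in D$, put $D_0=D\cap U(x^*,1/L_0)$, and assume*

$$F(x^*)=0,\qquad F'(x^*)^{-1}\in L(Y,X), \tag{2.4}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|\qquad(x\in D), \tag{2.5}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|\qquad(x,y\in D_0), \tag{2.6}$$

$$\|F'(x^*)^{-1}F'(x)\|\le M\qquad(x\in D_0). \tag{2.7}$$

*Let $\rho$ satisfy*

$$0<\rho\le R,\qquad U(x^*,\rho)\subseteq D. \tag{2.8}$$

*Then for every $x_0\in U(x^*,\rho)$ method (1.2) is well defined, stays in $U(x^*,\rho)$ and converges to $x^*$. With $e_n=\|x_n-x^*\|$,*

$$\|z_n-x^*\|\le\varphi_1(e_n)e_n\le e_n<\rho, \tag{2.9}$$

$$e_{n+1}\le\varphi_2(e_n)e_n\le e_n. \tag{2.10}$$

*Moreover, $F$ has no other zero in $D\cap U(x^*,2/L_0)$.*

*Proof.* Replacing $F$ by $y\mapsto F'(x^*)^{-1}F(x^*+y)$ preserves the hypotheses and only translates the iterates. So let $x^*=0$ and $F'(0)=I$. For $y\in D$ and $P\in L(X,X)$,

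$$Py-F(y)=\int_0^1\big(P-F'(\tau y)\big)y\,d\tau .$$

Taking $P=I$, $P=F'(y)$ and $P=0$, we get from (2.5), (2.6) and (2.7), respectively,

$$
\|y-F(y)\|\le\tfrac12L_0\|y\|^2,\qquad
\|F'(y)y-F(y)\|\le\tfrac12L\|y\|^2,\qquad
\|F(y)\|\le M\|y\|. \tag{2.11}
$$

The first inequality holds on $D$ and the other two on $D_0$. By the first, any zero $y\ne0$ has $\|y\|\ge2/L_0$. This proves uniqueness.

Suppose $x=x_n$ has norm $t<\rho$, so that $x\in D_0$, and drop the index $n$. By (2.5) and the Banach lemma, $\Gamma$ exists and $\|\Gamma\|\le b$. Since $D_0$ is open, (2.6) gives $\|F''(x)\|\le L$. Hence

$$\|\Gamma F(y)\|\le Mb\|y\|,\qquad \|K(y)\|\le MLb^2\|y\|\qquad(y\in D_0). \tag{2.12}$$

In particular, $\|K(x)\|\le k$ and $\|A\|\le a$.

By (2.11), $\|x-\Gamma F(x)\|\le b\|F'(x)x-F(x)\|\le\nu t$. Together with (2.12) this gives $\|\Gamma F(x)\|\le\min\{Mb,1+\nu\}\,t$. Therefore

$$\|z\|\le\|x-\Gamma F(x)\|+\|A\|\,\|\Gamma F(x)\|\le\varphi_1t\le t .$$

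Thus $z\in U(0,\rho)\subseteq D_0$, and $\|B\|\le k(1+|\theta|\varphi_1)$ by (2.12). The second substep reads

$$x_{n+1}=\Gamma\big[(F'(x)-I)z+(z-F(z))\big]-B\Gamma F(z),$$

so (2.5), (2.11) and (2.12) give

$$\|x_{n+1}\|\le b\big(L_0t+\tfrac12L_0\|z\|+M\|B\|\big)\|z\|\le\varphi_2t\le t .$$

By induction, all iterates are defined and satisfy (2.9) and (2.10). Finally, $e_{n+1}\le\varphi_2(e_0)e_n$ and $\varphi_2(e_0)<1$, so $e_n\to0$. ∎

To state the result in the terms of [2], let $\mu$ be either the function $Mbt$ or the constant $1$, and put

$$
\begin{aligned}
g_1&=\nu+\tfrac12\,\mu\,MLb^2\big(|\alpha|+|\delta|k+|\delta|^2k^2\big),\\
g_2&=\nu g_1^2+ML_0b^2t(1+g_1)g_1+M^2bk(1+|\theta|g_1)g_1 .
\end{aligned}\tag{2.13}
$$

The choice $\mu=1$ gives the functions printed in [2], with $\delta^2$ read as $|\delta|^2$ for complex $\delta$. The choice $\mu=Mbt$ restores the lost factor. Indeed, in [2, (2.18)] the product

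$$\|A_0\|\,\|F'(x_0)^{-1}F'(x^*)\|\,\|F'(x^*)^{-1}F(x_0)\|$$

is replaced by the bound for $\|A_0\|$ alone. The bounds obtained there for the other two factors are $b$ and $Mt$.

When $\mu=1$ we assume $|\alpha|<2/(ML)$, as in [2]. In both cases $g_1(0)<1$ and $g_2(0)=0$, and the $g_i$ are continuous and increase strictly to $+\infty$. Let $r$ be the point where $\max\{g_1,g_2\}=1$. This agrees with the definition $r=\min\{r_1,r_2\}$, $g_i(r_i)=1$, used in [2].

**COROLLARY 2.2.** *Let $F$ and $D$ be as in Theorem 2.1, and assume (2.4)–(2.7) and $U(x^*,r)\subseteq D$. Then all conclusions of Theorem 2.1 hold with $g_1,g_2$ in place of $\varphi_1,\varphi_2$ in each of the following cases:*

(i) *(corrected functions) $\mu=Mbt$ and $\rho=r$;*

(ii) *(printed functions) $\mu=1$, $|\alpha|<2/(ML)$ and $\rho=\min\{r,1/2\}$.*

*If $2L_0+L\ge4$, then $\rho=r$ in case* (ii) *as well.*

*Proof.* Let $0<t<\rho$, so that $g_1=\nu+a\mu/t<1$. In case (i), $\mu/t=Mb$. In case (ii), $\mu/t>2>1+\nu$. In both cases $\varphi_1\le g_1<1$. Since $M,b\ge1$, the two terms of $\varphi_2$ are at most the last two terms of $g_2$, so $\varphi_2\le g_2<1$. Hence $\rho\le R$ and Theorem 2.1 applies. For the last assertion, $\nu(r)\le g_1(r)\le1$ gives $r\le2/(2L_0+L)$. ∎

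**REMARK 2.3.** (a) In [2] uniqueness is asserted in $D\cap U(x^*,T)$ for $T\in[r,2/L_0)$. All these sets lie in $D\cap U(x^*,2/L_0)$. So Corollary 2.2(i) contains every assertion of [2, Theorem 2.1] for the corrected functions.

(b) The term $\nu g_1^2$ of $g_2$ was not needed. It comes from the auxiliary Newton step from $z_n$ in [2]. In particular, $\varphi_2<g_2$ on $(0,\rho)$.

(c) The functions $\varphi_1(t)/t$ and $\varphi_2(t)/t^2$ are nondecreasing. If $x_0\ne x^*$ and $c=\varphi_2(e_0)<1$, then (2.10) gives $e_{n+1}\le c\,e_n^3/e_0^2$, and so

$$e_n\le c^{(3^n-1)/2}e_0 .$$

Under the hypotheses of Theorem 2.1 the convergence is therefore at least cubic. The bound printed in [2] is only quadratic when $\alpha\neq0$.

## 3. Numerical examples

**EXAMPLE 3.1.** We show that Corollary 2.2(ii) can fail if $\rho$ is taken to be $r$, that is, [2, Theorem 2.1] is false as printed. Let $X=Y=D=\mathbb R$ and

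$$F(x)=x-\frac{x^2}{2000},\qquad x^*=0,\qquad \alpha=64,\qquad \delta=\theta=0 .$$

Conditions (2.4)–(2.7) hold with $L_0=L=10^{-3}$ and $M=2$. Every closed ball lies in $D$, and $|\alpha|<2/(ML)=1000$. So all hypotheses of [2, Theorem 2.1] are met.

At $t=200$ we have $b=5/4$, $\nu=1/8$ and $k=5/8$. The printed functions take the values

$$
g_1=\frac18+\frac1{10}=\frac9{40},\qquad
g_2=\frac9{40}\Big(\frac9{320}+\frac{49}{64}+\frac{25}8\Big)<\frac9{10}.
$$

Hence $r>200$, and $x_0=200$ is an admissible starting point. But

$$\Gamma_0F(x_0)=225,\qquad K_0(x_0)=-\frac9{32},\qquad A_0=-9,\qquad z_0=200+8\cdot225=2000 .$$

Since $F(2000)=0$ and $F'(2000)=-1$, we get $x_n=2000$ for all $n\ge1$. Both printed error bounds fail, and the sequence does not converge to $x^*$.

For these data, Theorem 2.1 gives a radius $R$ between $14$ and $15$. The second zero lies at distance exactly $2/L_0$ from $x^*$, so the uniqueness ball cannot be enlarged.

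**EXAMPLE 3.2.** Let $F(x)=e^x-1$ on $D=(-1,1)$, with $x^*=0$. Conditions (2.4)–(2.7) hold with $L_0=e-1$ and $L=M=e^{1/L_0}$. Take $\alpha=1/(ML)$ and $\delta=\theta=1/2$. These are the constants and parameters of [2, Example 4.1], where the radius $0.0526$ is reported.

Here $2L_0+L>4$, so the printed conclusions hold by Corollary 2.2(ii). Evaluating (2.2) gives

$$\varphi_1(0.128)\approx0.441,\qquad\varphi_2(0.128)\approx0.985,\qquad\varphi_2(0.13)\approx1.057 .$$

Thus Theorem 2.1 gives a radius $R$ with $0.128<R<0.13$.
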